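# Exact moment conditions for the mean convergence of the stochastic gradient algorithm with finite-memory or decoupled observations

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ.** — Nous déterminons les ordres de moments qui garantissent la convergence dans $L^p$ du gradient stochastique sans barrière pour l'estimation linéaire, lorsque les observations sont stationnaires, de matrice de corrélation inversible, et à mémoire finie. Le résultat reste vrai à mémoire infinie sous une inégalité de découplage.

**ABSTRACT.** — We study the stochastic gradient algorithm for a linear estimator, without a barrier, driven by real stationary observations $(a_j,X_j)$ with invertible correlation matrix. For observations with memory $M$, Eweda and Macchi proved quadratic mean convergence from $24M$ moments of $X_j$ and slightly more than four moments of $a_j$. We show that moments of orders $r$ for $X_j$ and $s$ for $a_j$ guarantee $L^p$ convergence ($p\ge1$) throughout this class if and only if $r\ge 2pM$ and $(2M-1)/r+1/s\le 1/p$.

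The same region is exact, for every real $M\ge1$, when finite memory is replaced by a decoupling inequality with exponent $M$. That inequality holds for many signals with infinite memory, including arbitrary instantaneous functions of Gaussian signals with bounded spectral density. For $p\ge2$ and steps of order $1/t$ with a large enough gain, the error has the optimal order $t^{-1/2}$, even on the boundary of the region. Finally, for steps of order $1/t$ and models with only polynomially decaying covariances, no polynomial moment suffices, and we find the critical exponential moment.

## I. INTRODUCTION

This paper determines how many moments of the observations are needed for the mean convergence of the algorithm

$$h_{j+1}=h_j+\mu_j(a_j-h_j^TX_j)X_j,\qquad a_j\in\mathbb R,\quad X_j,h_j\in\mathbb R^N, \tag{1}$$

towards the vector $h_*$ defined by

$$Rh_*=E(a_jX_j),\qquad R=E(X_jX_j^T). \tag{2}$$

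Throughout, $Y_j=(a_j,X_j)$ is strictly stationary, $R$ is invertible, $h_1$ is bounded, and the steps $\mu_j$ are deterministic and positive. The principal case is

$$\mu_j=\frac{d_1}{j+d_2},\qquad d_1>0,\quad d_2\ge0. \tag{3}$$

We say that the observations have *memory $M$* if $\{Y_j:j\le k\}$ and $\{Y_j:j\ge k+M\}$ are independent for every $k$. For such observations and the steps (3), Eweda and Macchi [1] proved almost-sure (a.s.) and quadratic mean (q.m.) convergence when

$$E|X_1|^{24M}<\infty,\qquad E|a_1|^{4+4/(6M-1)}<\infty,\qquad M>N/12. \tag{4}$$

Their bound on the mean square error is an unspecified negative power of $t$. They also suggested that their argument should extend to the decaying covariance models for which a.s. convergence is proved in [2], [3].

Almost-sure convergence is now well understood. It follows from laws of large numbers for the coefficients [4], [5], and so do its rates [6]. Mean convergence is more delicate, because a rare run of large observations can dominate an expectation. It was studied for dependent data by Watanabe [7], and by Kouritzin [8], who transferred rates from partial sums of the coefficients to the iterates.

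The general moment stability results for unbounded signals with infinite memory that we know of require light tails. Guo, Ljung and Wang [9] use exponential moments. Durmus et al. [10] and Borkar et al. [11] treat recursions more general than (1), driven by Markov chains, under multiplicative drift conditions that give $X_j$ moments of every order. Mixing alone is not enough: [11] contains a linear recursion with geometrically ergodic noise whose second moment diverges, and Li and Wu [12] show that (1) with a constant step can have no finite stationary moment for a uniformly mixing input.

Our main result gives the exact range of moments for the model of [1]. It also removes the finite memory assumption at no cost in moments. The only property of the dependence that we use is a Hölder-type decoupling inequality, of the kind established for Gaussian processes by Klein, Landau and Shucker [13]. Its exponent acts as a real-valued memory. To our knowledge, neither the exact range nor this extension was known. A further theorem answers the question of [1] about decaying covariances.

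## II. THEOREMS

We write $\|\cdot\|_p$ for the $L^p$ norm and $\lambda$ for the least eigenvalue of $R$. The assumptions involve real numbers $M\ge1$, $p\ge1$ and $r,s>0$:

$$E\prod_{j=1}^n f_j(Y_j)\le\prod_{j=1}^n\|f_j(Y_j)\|_M\quad\text{for all $n$ and all measurable }f_j\ge0, \tag{A.1}$$

$$E|X_1|^r<\infty,\qquad E|a_1|^s<\infty, \tag{A.2}$$

$$\frac{2M}{r}\le\frac1p,\qquad \frac{2M-1}{r}+\frac1s\le\frac1p. \tag{A.3}$$

Observations with memory $M$ satisfy (A.1); see Section III. Put

$$z_j=a_jX_j-X_jX_j^Th_*,\qquad \Pi_{j,t}=\prod_{i=j+1}^t(I-\mu_iR),\qquad J_t=\sum_{j=1}^t\mu_j\Pi_{j,t}z_j .$$

For the steps (3), let $\kappa=d_1\lambda$ and

$$\rho_t=\begin{cases}t^{-1/2},&\kappa>1/2,\\ (t^{-1}\log t)^{1/2},&\kappa=1/2,\\ t^{-\kappa},&\kappa<1/2.\end{cases}$$

**THEOREM 1.** — *Assume* (A.1)–(A.3).

(i) *If $\mu_j\to0$ and $\sum\mu_j=\infty$, then $E|h_t-h_*|^p\to0$.*

(ii) *If $p\ge2$ and the steps are* (3)*, then $h_t\to h_*$ a.s., and*

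$$\|h_{t+1}-h_*\|_p=O(\rho_t),\qquad \|h_{t+1}-h_*-J_t\|_p=O(t^{-\kappa}+t^{-2/3}\log t). \tag{5}$$

(iii) *In the setting of* (ii)*, suppose that $\kappa>1/2$ and that the series of autocovariances $\Gamma=\sum_{m\in\mathbb Z}E(z_0z_m^T)$ converges absolutely, as it does for finite memory. Then*

$$t\,E|h_t-h_*|^2\to d_1^2\operatorname{tr}\big[(2d_1R-I)^{-1}\Gamma\big]. \tag{6}$$

For q.m. convergence one may take $(r,s)=(4M,4M)$ or $(r,s)=(8M-4,4)$, with no condition on $N$. The second choice shows that Theorem 1 contains the theorem proved in [1]. Indeed, the moments in (4) already give convergence in $L^3$. By (6), the order $t^{-1/2}$ cannot be improved when $\Gamma\ne0$. The a.s. assertion is not new in substance and is included for completeness.

Neither inequality in (A.3) can be relaxed.

**THEOREM 2.** — *Let $p\ge1$ and $r\ge2$.*

(a) *Let $M\ge1$ and $1/r+1/s\le1$, and suppose that* (A.3) *fails. Then there is a stationary sequence with $N=1$ and $R>0$, satisfying* (A.1) *and* (A.2)*, such that*

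$$E|h_t-h_*|^p=\infty\quad\text{for all large }t, \tag{7}$$

*whatever the positive steps and the deterministic initial value. If $M$ is an integer, the sequence can be chosen with memory $M$.*

(b) *Let $(G_j)$ be any centered stationary scalar Gaussian sequence of variance one with a spectral density. Normalize the density to have mean one, and let $M\in[1,\infty]$ be its essential supremum. If $r<2pM$, there is a function $F\ge1$ with $E\,F(G_1)^r<\infty$ such that* (7) *holds for $X_j=F(G_j)$ and independent random signs $a_j$.*

The restrictions $r\ge2$ and $1/r+1/s\le1$ only ensure that (2) makes sense. Exactness refers to the class of sequences satisfying (A.1) and (A.2); a particular sequence may need fewer moments.

The last theorem replaces (A.1) by the decay of covariances.

**THEOREM 3.** — *Let the steps be* (3)*, and let $p\ge1$, $s>2$ and $c>0$. Assume that $Ee^{c|X_1|^2}<\infty$ and $E|a_1|^s<\infty$. Assume also that, for some $\delta>0$, each entry of $X_jX_j^T$ and of $a_jX_j$ has autocovariance $O(m^{-\delta})$ at lag $m$. If*

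$$\frac{d_1\log2}{c}+\frac1s<\frac1p, \tag{8}$$

*then $\|h_t-h_*\|_p=O(t^{-\eta})$ for some $\eta>0$. If the opposite strict inequality holds, there is a scalar sequence satisfying these assumptions, with geometrically decaying covariances, for which $E|h_t-h_*|^p\to\infty$ for every deterministic $h_1$.*

Thus the q.m. theorem of [1] does not extend to decaying covariance models, even when all moments are finite. It does extend under (8). We do not decide the case of equality in (8).

## III. PRACTICAL APPLICATIONS

We check (A.1) for three classes of signals. Note first that if a sequence $(S_j)$ satisfies (A.1), then so does $Y_j=F(S_j,\nu_j)$, with the same $M$. Here $F$ is any measurable function and $(\nu_j)$ is an i.i.d. noise independent of $(S_j)$. To see this, integrate out the noise and use Jensen's inequality. Nonlinear distortion and independent impulsive noise therefore do not increase $M$.

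*Finite memory.* Split the indices into their $M$ residue classes modulo $M$. Hölder's inequality between the classes and independence within each class give (A.1). This is the interlacing argument of [1, Lemma 2.b]. The equalizers and echo cancellers considered there are covered, with much heavier tails allowed.

*Functions of Gaussian signals.* We use the following result of Chen, Dafnis and Paouris [14, Theorem 1(i)]. Let $G_1,\dots,G_n$ be jointly Gaussian centered vectors, each with identity covariance, whose joint covariance matrix is at most $MI$. Then, for all measurable $f_j\ge0$,

$$E\prod f_j(G_j)\le\prod\|f_j(G_j)\|_M. \tag{9}$$

Hence (A.1) holds for a stationary sequence of such vectors whose spectral density matrix, normalized to have mean $I$, is at most $MI$. After a linear change of coordinates, this applies with some finite $M$ to sliding windows of any scalar Gaussian signal with bounded spectral density.

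A scalar first-order autoregression with coefficient $\theta$ has $M=(1+|\theta|)/(1-|\theta|)$. A scalar signal whose spectrum is flat on a fraction $1/M$ of the band, and zero elsewhere, has exponent $M$. This last signal is perfectly predictable from its past, so it is not strongly mixing. Theorem 1 nevertheless applies to it.

*Hypercontractive Markov chains.* Let $(S_j)$ be a stationary chain whose transition operator $Q$ satisfies $\|Qg\|_{u'}\le\|g\|_u$ for some $1\le u<u'$. Then (A.1) holds with $1/M=1/u-1/u'$. Indeed, put $g_{n+1}=1$ and $g_j=Q(f_jg_{j+1})$. Then $\|g_j\|_{u'}\le\|f_j\|_M\|g_{j+1}\|_{u'}$, and $E\prod f_j(S_j)$ is the mean of $g_1$.

## IV. PROOF OF THEOREM 1

Theorems 2 and 3 are proved in Appendices II and III.

### IV.1. Notations

Matrices carry the operator norm. Put

$$A_j=X_jX_j^T,\qquad v_t=h_{t+1}-h_*,\qquad U_{j,t}=(I-\mu_tA_t)\cdots(I-\mu_{j+1}A_{j+1}),$$

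with $U_{t,t}=I$. Then $Ez_j=0$ and, for $0\le n\le t$,

$$v_t=U_{n,t}v_n+\sum_{j=n+1}^t\mu_jU_{j,t}z_j. \tag{10}$$

Define

$$q=\frac r{2p}\ge M,\qquad q_0=\frac q{q-M+1},\qquad K=\|X_1\|_r^2=\|A_1\|_{pq}.$$

We have $1/(pq_0)=1/p-2(M-1)/r$. The two inequalities (A.3) say exactly that this number is at least $2/r$ and at least $1/r+1/s$. Therefore

$$z_1\in L^{pq_0}. \tag{11}$$

The letter $C$ denotes constants that do not depend on the time indices.

### IV.2. Basic idea of the proof

With independent observations, $\|A_jv_{j-1}\|_p\le\|A_j\|_p\|v_{j-1}\|_p$. With correlated observations, separating the factors by Hölder's inequality raises the exponent, and repeating this loses moments.

We avoid the loss by using a stronger norm, which measures the error after multiplication by the worst normalized product of functions of future observations. Multiplication by $A_j$ is bounded for these norms by construction. The remaining difficulty is to obtain cancellation in centered sums, since (A.1) concerns only nonnegative products. We do so by dominating a sum pointwise by its largest term and two products, in the spirit of Latała's estimates for independent sums [16]. The splitting of the error into $J_t$ and a remainder is standard [15], [10].

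### IV.3. Proof of the theorem

**Step 1 (LEMMA 1).** — *If $B$ is a finite set of indices, $i\notin B$, and $f,f_j\ge0$, then*

$$E\Big[f(Y_i)\prod_{j\in B}f_j(Y_j)\Big]\le\|f(Y_i)\|_{q_0}\prod_{j\in B}\|f_j(Y_j)\|_q .$$

*Proof.* Since $q_0(1/q+1-M/q)=1$,

$$f\prod f_j=\Big(f^{q_0/M}\prod f_j^{q/M}\Big)^{M/q}\big(f^{q_0}\big)^{1-M/q}.$$

Apply Hölder's inequality, and then (A.1) to the first factor. The resulting bound is $(Ef^{q_0})^{1/q+1-M/q}\prod\|f_j\|_q$. ∎

A *weight on* an interval is a product $W=\prod_{j\in B}w_j(Y_j)$, where $B$ is a finite subset of the interval, $w_j\ge0$ and $\|w_j(Y_j)\|_{pq}\le1$. The constant $1$ is a weight, and every weight has $\|W\|_p\le1$. For a random vector or scalar $v$, define

$$\langle v\rangle_n=\sup\{\|vW\|_p:\ W\text{ a weight on }(n,\infty)\}.$$

These norms satisfy $\|v\|_p\le\langle v\rangle_t\le\langle v\rangle_n\le\|v\|_\infty$ for $n\le t$. Lemma 1, applied to $p$-th powers, gives

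$$\langle f(Y_j)\rangle_j\le\|f(Y_j)\|_{pq_0},\qquad \langle W\rangle_t\le1\ \text{ for every weight $W$ on }(0,t]. \tag{12}$$

For a random matrix or scalar $F$ and $n\le t$, let $[F]_{n,t}$ be the least constant such that

$$\langle Fv\rangle_t\le[F]_{n,t}\langle v\rangle_n\quad\text{for all random vectors }v.$$

This quantity is subadditive in $F$ and does not increase when $(n,t]$ is enlarged. It is at most $\|F\|$ when $F$ is deterministic. Moreover,

$$[F'F]_{n,t}\le[F']_{k,t}[F]_{n,k},\qquad n\le k\le t. \tag{13}$$

A weight on $(n,t]$ times a weight on $(t,\infty)$ is a weight on $(n,\infty)$. Hence, for weights $W_l$ on $(n,t]$ and constants $c_l\ge0$,

$$\|F\|^p\le\sum_lc_lW_l^p\ \text{ a.s.}\quad\Longrightarrow\quad[F]_{n,t}^p\le\sum_lc_l. \tag{14}$$

In particular, by (11), (12) and (14),

$$[A_j]_{j-1,j}\le K,\qquad\langle z_j\rangle_j\le C. \tag{15}$$

It follows that $\langle v_t\rangle_t\le(1+K\mu_t)\langle v_{t-1}\rangle_{t-1}+C\mu_t$. So $\langle v_t\rangle_t$ is finite for every $t$.

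**Step 2.** — We prove a Rosenthal-type inequality for these norms. It rests on a deterministic lemma, proved in Appendix I.

**LEMMA 2.** — *For each $u\ge1$ there are a measurable function $\phi>0$ and a constant $C$ such that*

$$\phi(y)^u\le1+uy+Cy^2\qquad(y\in\mathbb R), \tag{16}$$

*and, for every finite family of real numbers $y_i$,*

$$\Big|\sum y_i\Big|\le C\Big(\max|y_i|+\prod\phi(y_i)+\prod\phi(-y_i)\Big). \tag{17}$$

**LEMMA 3.** — *Let $f$ be real-valued with $Ef(Y_1)=0$, and let $S=\sum_{i=n+1}^tc_if(Y_i)$ with deterministic $c_i$. If $f(Y_1)\in L^{pq}$, then for every $\varepsilon>0$*

$$[S]_{n,t}\le\varepsilon\sum|c_i|+C_\varepsilon\Big(\sum c_i^2\Big)^{1/2},$$

*where $C_\varepsilon$ does not depend on $n$, $t$ or the $c_i$. If $f(Y_1)\in L^{pq_0}$, the same bound holds for $\langle S\rangle_t$. When $p\ge2$, both bounds also hold with $\varepsilon=0$.*

*Proof.* By homogeneity assume $\sum c_i^2=1$. Apply Lemma 2 with $u=pq$ and $y_i=c_if(Y_i)$. Suppose first that $f(Y_1)\in L^2$. Since $Ey_i=0$, (16) gives

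$$E\,\phi(\pm y_i)^{pq}\le1+Cc_i^2Ef^2 .$$

The product of these bounds is at most $\exp(CEf^2)$. Thus $\prod\phi(\pm y_i)\le CW_\pm$ for two weights $W_\pm$ on $(n,t]$, and (17) yields

$$|S|^p\le C\big(\max_i|c_if(Y_i)|^p+W_+^p+W_-^p\big). \tag{18}$$

If $p\ge2$, either hypothesis implies $f(Y_1)\in L^2$. Bound the maximum in (18) by $\sum|c_i|^p|f(Y_i)|^p$, and note that $\sum|c_i|^p\le1$. When $f(Y_1)\in L^{pq}$, (14) gives $[S]_{n,t}\le C$. When $f(Y_1)\in L^{pq_0}$, multiply (18) by the $p$-th power of a weight on $(t,\infty)$ and take expectations. Then (12) gives $\langle S\rangle_t\le C$.

If $p<2$, write $f=f'+f''$, where $f'$ is bounded and centered, and $f''$ has norm at most $\varepsilon$ in $L^{pq}$ or $L^{pq_0}$ respectively. For $f'$, the maximum in (18) is bounded by a constant, so its contribution is at most $C_\varepsilon$. The contribution of $f''$ is at most $\varepsilon\sum|c_i|$, by the triangle inequality and (14) or (12). ∎

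**Step 3.** — We compare the random and deterministic products on a block $(n,t]$. Put

$$T=\sum_{i=n+1}^t\mu_i,\qquad\sigma=\Big(\sum_{i=n+1}^t\mu_i^2\Big)^{1/2}.$$

**LEMMA 4.** — *There is a constant $C_0$, and for each $\varepsilon>0$ a constant $C_\varepsilon$, with the following property. If $T\le1$ and $\Delta=\varepsilon T+C_\varepsilon\sigma+C_0T^2$, then*

$$[U_{j,t}-\Pi_{j,t}]_{j,t}\le\Delta\quad(n\le j\le t),\qquad\Big\langle\sum_{j=n+1}^t\mu_jU_{j,t}z_j\Big\rangle_t\le\Delta. \tag{19}$$

*When $p\ge2$, one may take $\varepsilon=0$.*

*Proof.* Expand $U_{j,t}$ and $\Pi_{j,t}$ in powers of the steps. The first-order part of their difference is $-\sum_{i=j+1}^t\mu_i(A_i-R)$. Lemma 3, applied to each entry, bounds it by $\varepsilon T+C_\varepsilon\sigma$.

By (13) and (15), $[A_{i_k}\cdots A_{i_1}]_{j,t}\le K^k$ whenever $j<i_1<\dots<i_k\le t$. Also $\|R\|\le K$. The terms of order at least two therefore contribute at most $2(e^{KT}-1-KT)\le CT^2$. This proves the first bound.

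For the second, write the sum as $\sum\mu_jz_j+\sum\mu_j(U_{j,t}-I)z_j$. Lemma 3 and (11) bound the first part by $\varepsilon T+C_\varepsilon\sigma$. The same expansion gives $[U_{j,t}-I]_{j,t}\le e^{KT}-1$, so by (15) the second part contributes at most $CT^2$. ∎

**Step 4.** — We prove (i). Fix $\varepsilon\in(0,1/2]$. Since $\mu_j\to0$ and $\sum\mu_j=\infty$, the time axis beyond some index can be cut into consecutive blocks on each of which

$$\varepsilon\le T\le2\varepsilon,\qquad C_\varepsilon\sigma\le\varepsilon^2,\qquad\mu_i\|R\|\le1 .$$

Here we used $\sigma^2\le T\max\mu_i$. On such a block, and on each of its initial segments $(n,t]$, we have $\|\Pi_{n,t}\|\le e^{-\lambda T}$ and $\Delta\le C_1\varepsilon^2$, where $C_1=3+4C_0$. By (10) and (19),

$$\langle v_t\rangle_t\le(e^{-\lambda T}+C_1\varepsilon^2)\langle v_n\rangle_n+C_1\varepsilon^2. \tag{20}$$

For a full block and small $\varepsilon$, the factor in parentheses is at most $1-\lambda\varepsilon/2$. The upper limit of $\langle v_n\rangle_n$ along the block ends is therefore at most $2C_1\varepsilon/\lambda$. Applying (20) to the initial segments gives $\limsup_t\langle v_t\rangle_t=O(\varepsilon)$. Since $\varepsilon$ is arbitrary, (i) follows.

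**Step 5.** — We prove (5) and (6). From now on $p\ge2$ and the steps are (3). Then $\|\Pi_{j,t}\|\le C(j/t)^\kappa$ for $1\le j\le t$. Lemma 3 with $\varepsilon=0$, applied to the coordinates, gives for $t\ge2$

$$\langle J_t\rangle_t\le C\Big(\sum_{j=1}^tj^{-2}(j/t)^{2\kappa}\Big)^{1/2}\le C\rho_t. \tag{21}$$

By (10), the remainder $H_t=v_t-J_t$ satisfies

$$H_t=U_{n,t}H_n+(U_{n,t}-\Pi_{n,t})J_n+\sum_{j=n+1}^t\mu_j(U_{j,t}-\Pi_{j,t})z_j .$$

Take $n=l^3$ and $n\le t\le(l+1)^3$, with $l$ large. Then $T\le C/l$ and $\sigma\le C/l^2$, so Lemma 4 holds with $\Delta\le C/l^2$. Using (15) and (21), we obtain

$$\langle H_t\rangle_t\le(e^{-\lambda T}+Cl^{-2})\langle H_n\rangle_n+C(l^{-2}\rho_{l^3}+l^{-3}). \tag{22}$$

For a full block, $\lambda T=3\kappa/l+O(l^{-2})$. Iterating (22) shows that $x_l=\langle H_{l^3}\rangle_{l^3}$ satisfies

$$x_l\le Cl^{-3\kappa}\Big(1+\sum_{2\le i<l}i^{3\kappa}\big(i^{-2}\rho_{i^3}+i^{-3}\big)\Big).$$

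If $\kappa\le1/2$, the series converges. If $\kappa>1/2$, its general term is $O(i^{3\kappa-3})$. In both cases $x_l=O(l^{-3\kappa}+l^{-2}\log l)$. One more use of (22), together with (21), gives

$$\langle H_t\rangle_t=O(t^{-\kappa}+t^{-2/3}\log t),\qquad\langle v_t\rangle_t=O(\rho_t). \tag{23}$$

This proves (5).

If $\kappa>1/2$, then $\|H_t\|_2=o(t^{-1/2})$, so it suffices to prove (6) for $J_t$. Let $e$ be a unit eigenvector of $d_1R$, with eigenvalue $\kappa'\ge\kappa$. Then $e^TJ_t=\sum_jc_{j,t}\,e^Tz_j$, where $|c_{j,t}|\le Cj^{\kappa'-1}t^{-\kappa'}$ and

$$c_{j,t}=d_1j^{\kappa'-1}t^{-\kappa'}(1+o(1))\quad\text{as }j\to\infty,\text{ uniformly in }t\ge j.$$

For each lag $m$, it follows that $t\sum_jc_{j,t}c_{j+m,t}\to d_1^2/(2\kappa'-1)$. By the Cauchy–Schwarz inequality, these quantities are bounded uniformly in $m$ and $t$. Dominated convergence gives

$$tE(e^TJ_t)^2\to \frac{d_1^2\,e^T\Gamma e}{2\kappa'-1}.$$

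Summing over an orthonormal eigenbasis proves (6).

**Step 6.** — It remains to prove a.s. convergence. We have

$$v_t=v_0-\sum_{j\le t}\mu_jA_jv_{j-1}+\sum_{j\le t}\mu_jz_j .$$

By (15) and (23), $\sum\mu_jE|A_jv_{j-1}|<\infty$, so the first series converges a.s.

For the second, let $Z_n=z_1+\dots+z_n$. Lemma 3 gives $\|Z_n\|_2\le C\sqrt n$, whence $\sum(\mu_n-\mu_{n+1})|Z_n|<\infty$ a.s. By Birkhoff's theorem $Z_n/n$ converges a.s., and the same bound shows that its limit is zero. Summation by parts shows that $\sum\mu_jz_j$ converges a.s.

Thus $v_t$ has an a.s. limit, which is zero by (i). ∎

## V. CONCLUSION

Under the decoupling inequality (A.1), and in particular for memory $M$, the region (A.3) describes exactly the moments that guarantee $L^p$ convergence of (1). For $p\ge2$ and the steps (3) with $d_1\lambda>1/2$, the order $t^{-1/2}$ requires no further moment. Thus polynomial tails do not require independence at a finite distance: a finite decoupling exponent is enough. If only the decay of covariances is known, an exponential moment is needed, and its critical size depends on the gain $d_1$.

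## APPENDIX I

*(Proof of Lemma 2)*

Fix an integer $k\ge u/2$, and put

$$\phi(y)=e^y\quad(|y|\le1),\qquad\phi(y)=(2|y|)^{1/k}\quad(|y|>1).$$

For $|y|\le1$, (16) follows from Taylor's formula. For $|y|>1$, we have $\phi(y)^u\le4y^2\le1+uy+(4+u)y^2$.

Next, any finite sequence $b_1\ge b_2\ge\dots\ge2$ satisfies

$$\sum b_i\le k\Big(b_1+\prod b_i^{1/k}\Big). \tag{I.1}$$

To see this, let $B_l$ be the sum of the $b_i$ with $i\equiv l\pmod k$, for $1\le l\le k$. Monotonicity gives $B_1\ge\dots\ge B_k$ and $B_1\le b_1+B_k$. Hence $\sum b_i\le k(b_1+B_k)$. If $B_k=0$, we are done. Otherwise all the classes are nonempty. A sum of numbers that are at least $2$ does not exceed their product, so $B_k^k\le\prod_lB_l\le\prod_ib_i$. This proves (I.1).

Now put

$$S_0=\sum_{|y_i|\le1}y_i,\qquad L=\prod_{|y_i|>1}(2|y_i|)^{1/k}\ge1 .$$

Then $\prod\phi(\pm y_i)=e^{\pm S_0}L$. The larger of these two products is $e^{|S_0|}L$, which is at least $\max(|S_0|,L)$. Applying (I.1) to the numbers $2|y_i|$ with $|y_i|>1$, if there are any, gives

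$$\Big|\sum y_i\Big|\le|S_0|+k\max|y_i|+\frac k2L .$$

This proves (17). ∎

## APPENDIX II

*(Proof of Theorem 2)*

Each example is built from a stationary sequence $\zeta_j\ge1$ with $E\zeta_1^\theta<\infty$ for all $\theta<1$, and an independent i.i.d. sequence of symmetric signs $\omega_j$. We set

$$X_j=\zeta_j^\alpha,\qquad a_j=\omega_j\zeta_j^\beta,\qquad0<\alpha<1/r,\quad0\le\beta<1/s.$$

Then (A.2) holds, $R\ge1$ and $h_*=0$. By Section III, the observations satisfy (A.1) whenever $(\zeta_j)$ does.

The iterate $h_{t+1}$ is affine in $\omega_j$, with coefficient $\mu_jU_{j,t}\zeta_j^{\alpha+\beta}$. Also $E|x+\omega_jy|^p\ge|y|^p$ for real $x,y$. Conditioning on all the other variables gives, for $1\le j\le t$,

$$E|h_{t+1}|^p\ge\mu_j^p\,E\Big[\zeta_j^{p(\alpha+\beta)}\prod_{i=j+1}^t|1-\mu_i\zeta_i^{2\alpha}|^p\Big]. \tag{II.1}$$

We use repeatedly that $|1-\mu_i\zeta_i^{2\alpha}|\ge\mu_i\zeta_i^{2\alpha}/2$ when $\zeta_i$ is large. Below, $c_t>0$ may depend on $t$ and on the steps.

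In part (a), the failure of (A.3) lets us choose $\alpha$ and $\beta$ so that

$$p\max\{2M\alpha,\ (2M-1)\alpha+\beta\}>1. \tag{II.2}$$

*Part (a), integer $M$.* Let $\xi_j$, $j\in\mathbb Z$, be i.i.d. with $P(\xi_j>x)=1/x$ for $x\ge1$. Put $\zeta_j=\max(\xi_{j-M+1},\dots,\xi_j)$. The observations then have memory $M$.

Let $t>M$ and $\xi=\xi_{t-M+1}$. Each of $\zeta_{t-M+1},\dots,\zeta_t$ is at least $\xi$. For large $\xi$, the integrand in (II.1) is therefore at least

$$c_t\,\xi^{2pM\alpha}\quad\text{if }j=t-M,\qquad c_t\,\xi^{p((2M-1)\alpha+\beta)}\quad\text{if }j=t-M+1 .$$

By (II.2), one of these exponents exceeds one. This gives (7).

*Part (a), real $M$.* Choose a rational $M'=n/k\in[1,M]$ for which (II.2) still holds. By Horn's theorem [17], a real symmetric matrix with prescribed eigenvalues and diagonal exists whenever the eigenvalues majorize the diagonal. So there is such an $n\times n$ matrix with unit diagonal, with the eigenvalue $M'$ repeated $k$ times and the other eigenvalues zero. It is the Gram matrix of unit vectors $u_1,\dots,u_n\in\mathbb R^k$ satisfying $\sum u_iu_i^T=M'I$.

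Let $g$ be a standard Gaussian vector in $\mathbb R^k$. Concatenate independent copies of the block $(u_1^Tg,\dots,u_n^Tg)$, and shift by an independent uniform phase. This gives a stationary sequence $(G_j)$. Given the phase, each $G_j$ is standard normal and (9) holds with exponent $M'\le M$. Hence $(G_j)$ satisfies (A.1). Put $\zeta_j=\exp(G_j^2/2)$.

Let $t>n$. With probability $1/n$, a block ends at $t$; let $g$ be its Gaussian vector. When all the $|u_i^Tg|$ are large, the integrand in (II.1) is at least $c_te^{D(g)/2}$, where

$$D(g)=\begin{cases}2p\alpha M'|g|^2,&j=t-n,\\ 2p\alpha M'|g|^2+p(\beta-\alpha)(u_1^Tg)^2,&j=t-n+1.\end{cases}$$

By (II.2), one of these forms has $D(u_1)>1$. For that form there are $b>0$ and a nonempty open cone on which $D(g)>|g|^2$ and $\min_i|u_i^Tg|\ge b|g|$. The Gaussian integral over this cone diverges, which gives (7).

*Part (b).* Take $\zeta_j=\exp(G_j^2/2)$, $\beta=0$, and $\alpha<1/r$ with $2pM\alpha>1$. The covariance matrix $\Sigma_n$ of $n$ consecutive $G_j$ is invertible, because there is a spectral density. It is a finite section of a Toeplitz matrix, and its largest eigenvalue increases to the essential supremum $M$ of the symbol. Fix $n$ with $2p\alpha\lambda_{\max}(\Sigma_n)>1$.

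Let $t>n$, $j=t-n$ and $g=(G_{t-n+1},\dots,G_t)$. When all coordinates of $g$ are large in absolute value, the integrand in (II.1) is at least $c_te^{p\alpha|g|^2}$. There are $b>0$ and a nonempty open cone on which $2p\alpha|g|^2>g^T\Sigma_n^{-1}g$ and $\min_i|g_i|\ge b|g|$. The integral again diverges. ∎

## APPENDIX III

*(Proof of Theorem 3)*

We keep the notations $A_j$, $v_t$ and $U_{j,t}$, and first assume (8).

*A bound in a higher norm.* Put $g_j(x)=\max(1,d_1x/j-1)$. Then $\|I-\mu_jA_j\|\le g_j(|X_j|^2)$, so every $\|U_{j,t}\|$ is at most

$$\Lambda=\prod_{j\ge1}g_j(|X_j|^2).$$

Let $y=d_1x>0$, and let $m$ be the number of positive integers below $y/2$. Then

$$\prod_{j\ge1}g_j(x)=\prod_{j=1}^m\frac{y-j}{j}\le\binom{\lceil y\rceil-1}{m}\le2^{d_1x}. \tag{III.1}$$

If the real variables $\xi_j$ have a common law and the functions $f_j\ge0$ are nondecreasing, then $E\prod_{j\le n} f_j(\xi_j)\le E\prod_{j\le n} f_j(\xi_1)$. This classical rearrangement inequality follows by integrating, over all $u_j>0$, the bound

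$$P\big(f_j(\xi_j)>u_j\ \forall j\big)\le\min_jP\big(f_j(\xi_1)>u_j\big)=P\big(f_j(\xi_1)>u_j\ \forall j\big).$$

Take $u=c/(d_1\log2)$ and $f_j=g_j^u$. By (III.1) and monotone convergence, $E\Lambda^u\le Ee^{c|X_1|^2}<\infty$.

By (8), we can choose $p'>p$ and $s'<s$ with $1/u+1/s'=1/p'$. We have $z_1\in L^{s'}$, and (10) gives $|v_t|\le\Lambda\big(|v_0|+\sum_{j\le t}\mu_j|z_j|\big)$. Hölder's inequality yields

$$\|v_t\|_{p'}\le C\log t\qquad(t\ge2). \tag{III.2}$$

*A bound in probability.* We may assume $\delta<1$. With all sums taken over the block $l^3<i\le(l+1)^3$, put

$$T_l=\sum\mu_i,\qquad\tau_l=\sum\mu_i(\|A_i\|+\|R\|+|z_i|),$$

$$e_l=\Big\|\sum\mu_i(A_i-R)\Big\|+\Big|\sum\mu_iz_i\Big|+\tau_l^2 .$$

The block has $O(l^2)$ terms and its steps are $O(l^{-3})$. By the decay of covariances, the two centered sums have second moments $O(l^{-2-2\delta})$. Also $E\tau_l^2=O(l^{-2})$, since $s>2$. Hence $Ee_l=O(l^{-1-\delta})$, and $V_k=\sum_{l\ge k}e_l$ satisfies $EV_k=O(k^{-\delta})$.

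Let $k$ be large and suppose $V_k\le1$. Then $\tau_l\le V_k^{1/2}\le1$ for all $l\ge k$. The expansion used in Lemma 4, now applied to each sample path, gives

$$|v_{(l+1)^3}|\le(e^{-\lambda T_l}+Ce_l)|v_{l^3}|+Ce_l,$$

with a deterministic $C$. Inside the block, $|v_t|\le e^{\tau_l}(|v_{l^3}|+\tau_l)$. Iterating, and using $\sum_{l\ge k}e_l\le1$, we get

$$|v_t|\le C\big((k/l)^{3\kappa}|v_{k^3}|+V_k^{1/2}\big),\qquad l^3<t\le(l+1)^3,\quad l\ge k.$$

With $C\ge1$, the right side also bounds $\min(1,|v_t|)$ when $V_k>1$. Take $k=\lfloor\sqrt l\rfloor$ and use (III.2). This gives $E\min(1,|v_t|)=O(t^{-\eta'})$ for some $\eta'>0$. Finally,

$$E|v_t|^p\le E\min(1,|v_t|)+\|v_t\|_{p'}^p\,P(|v_t|>1)^{1-p/p'} .$$

Together with (III.2), this proves the first assertion.

*The converse.* Suppose the inequality (8) is strictly reversed. Choose $c'>c$ and $0<\beta<c'/s$ such that $p(\beta+d_1\log2)>c'$.

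We use a refresh chain, as Li and Wu [12] do for constant steps. Let $(\xi_j)$ be the stationary chain that keeps its value with probability $\theta<1$, and otherwise draws a new exponential variable of rate $c'$. Put $X_j=\xi_j^{1/2}$ and $a_j=\omega_je^{\beta\xi_j}$, with independent symmetric signs $\omega_j$. The moment assumptions hold, the autocovariances are $O(\theta^m)$, and $h_*=0$.

Let $x=2(t+d_2)/d_1$. The event $\xi_1=\dots=\xi_t\ge x$ has probability $\theta^{t-1}e^{-c'x}$. On this event, by Stirling's formula,

$$|U_{1,t}|\ge\prod_{i=2}^t\frac{2t+d_2-i}{i+d_2}=4^te^{o(t)}.$$

As in (II.1), $E|h_{t+1}|^p\ge\mu_1^pE|U_{1,t}a_1X_1|^p$. Therefore

$$\liminf_{t\to\infty}\frac1t\log E|h_{t+1}|^p\ge\log\theta+\frac2{d_1}\big(p\beta+pd_1\log2-c'\big).$$

The right side is positive when $\theta$ is close to one. ∎
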